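\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Maximal power from a weakly modulated heat bath:\\ a proof by a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian particle in a harmonic trap can deliver work when the temperature of its bath oscillates. For small sinusoidal oscillations, Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou gave the stiffness protocol that maximizes the leading-order power in the periodic regime, for both overdamped and underdamped dynamics. We give a short proof of their two theorems. One substitution writes the leading-order power as a difference of two squared seminorms, of which only the subtracted one depends on the control. This yields, for every mass and every positive friction, the optimal protocol, its optimality among all bounded periodic controls, and its uniqueness up to an additive constant.
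\end{abstract}

\section{Introduction}

A machine does not need two reservoirs to produce work. One reservoir is enough if its temperature rises and falls, provided that the machine expands and contracts at the right moments. When the cycle must be completed in finite time, the working medium lags behind the bath and friction consumes part of the gain. The best timing is then no longer evident.

Stochastic thermodynamics \cite{sekimoto,seifert} turns this question into one of optimal control. In its standard example \cite{schmiedl}, the medium is a trapped Brownian particle and the control is the stiffness of the trap. Fu et al.\ \cite{source} considered a bath with a small sinusoidal variation in temperature. They stated the optimal control and power for the overdamped model in their Theorem~1, and for the underdamped model in their Theorem~2, which has the former as its zero-mass limit. They indicate a variational method, but the arXiv text does not print the proofs.

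The closest derivations belong to linear response theory. Brandner, Saito and Seifert \cite{bss} compute the kinetic coefficients of the overdamped engine and solve a variational problem for its protocol. Bauer, Brandner and Seifert \cite{bbs} include inertia. They express the Onsager coefficients through equilibrium correlation functions, optimize each Fourier mode, and use eigenfunctions of the adjoint Fokker--Planck operator to evaluate the result. Both works allow general temperature profiles. Beyond linear response, short arguments are known in two limits: pointwise optimization at low friction \cite{lowfriction}, and completion of a square for overdamped dynamics \cite{overdamped}. Our overdamped proof is a linearized form of the latter.

Our contribution is an equally elementary proof at arbitrary mass and positive friction, in the small-amplitude setting of \cite{source}. It needs no Fourier series, correlation functions, multipliers or second variation. The optimization reduces to multiplying two binomials and noting that a derivative averages to zero over a period. The guiding idea comes from circuit theory, where the best load is the adjoint of the source impedance \cite{desoer,wyatt} and delivered power is incident power minus reflected power \cite{kurokawa}. No result of these works is used. What we add is the explicit substitution that gives this splitting for the engine.

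Section~\ref{sec:model} sets up the model and its expansion. Sections~\ref{sec:OD} and~\ref{sec:UD} treat overdamped and underdamped dynamics, Section~\ref{sec:ex} checks an example, and Section~\ref{sec:CR} concludes.

\section{Stochastic thermodynamic models}\label{sec:model}

\subsection{Langevin dynamics and second moments}

A particle on the line, with mass $m$ and friction coefficient $\gamma>0$, obeys
\[
\ud X_t=v_t\,\ud t,\qquad
m\,\ud v_t=-q(t)X_t\,\ud t-\gamma v_t\,\ud t+\sqrt{2\gamma k_BT(t)}\,\ud B_t,
\]
where $B_t$ is a standard Brownian motion. In the overdamped model this is replaced by $\gamma\,\ud X_t=-qX_t\,\ud t+\sqrt{2\gamma k_BT}\,\ud B_t$.

Put $V=\mathbb E X_t^2$ and $K=m\,\mathbb E v_t^2$. It\^o's formula gives $\dot V=2\,\mathbb E X_tv_t$ and
\begin{equation}\label{eq:moments}
m\ddot V+\gamma\dot V+2qV=2K,\qquad
m(\dot K+q\dot V)=2\gamma(k_BT-K).
\end{equation}
For $m>0$ this is the Lyapunov equation of \cite{source}, with $V=\Sigma_{11}$ and $K=m\Sigma_{22}$. For $m=0$ it reads $K=k_BT$ and $\gamma\dot V+2qV=2k_BT$, which is the overdamped Lyapunov equation. We therefore use \eqref{eq:moments} for all $m\ge0$.

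\subsection{Work and heat over a cycle}

Fix $q_0,T_0,\omega>0$ and $T_1\ge0$. The temperature and stiffness are
\[
T(t)=T_0\bigl(1+\epsilon\theta(t)\bigr),\qquad
\theta(t)=\frac{T_1}{T_0}\cos\omega t,\qquad
q(t)=q_0+\epsilon u(t).
\]
Throughout, ``periodic'' means of period $2\pi/\omega$, and $\av{\cdot}$ is the average over a period. A \emph{control} is a bounded measurable periodic function $u$, defined up to null sets. As in \cite{source}, the process is cyclic, so the moments are periodic too. The average power is
\begin{equation}\label{eq:power}
\mathrm{power}=\tfrac12\av{q\dot V}=\tfrac{\epsilon}{2}\av{u\dot V}.
\end{equation}
When $q$ is absolutely continuous, integration by parts gives the usual expression $-\frac12\av{\dot qV}$.

Heat enters the ensemble at the rate $\frac12q\dot V$ in the overdamped model, and at the rate $\frac12(q\dot V+\dot K)$ in the underdamped one. The efficiency $\eta$ is the work per cycle divided by $\mathcal Q_h$, the integral over a cycle of the positive part of this rate.

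\subsection{Expansion for small amplitude}

Write
\begin{equation}\label{eq:expand}
V=\frac{k_BT_0}{q_0}(1+\epsilon x)+O(\epsilon^2),\qquad
K=k_BT_0(1+\epsilon y)+O(\epsilon^2).
\end{equation}
The terms of order $\epsilon$ in \eqref{eq:moments} are\footnote{In the first-order covariance equation printed in \cite[Sec.~IV]{source}, the control matrix multiplies $\Sigma^{(1)}$. This is a misprint for $\Sigma^{(0)}$.}
\begin{subequations}\label{eq:lin}
\begin{align}
2u&=2q_0(y-x)-\gamma\dot x-m\ddot x,\label{eq:a}\\
2\gamma\theta&=2\gamma y+m(\dot x+\dot y).\label{eq:b}
\end{align}
\end{subequations}
We call the periodic solution $(x,y)$ the \emph{response} to $u$. The truncated objective of \cite{source} is \eqref{eq:power} with the remainder in \eqref{eq:expand} dropped. It equals $\epsilon^2J(u)$, where
\begin{equation}\label{eq:J}
J(u)=\frac{k_BT_0}{2q_0}\av{u\dot x}
=\frac{k_BT_0}{4q_0}\av{\dot x\,(2q_0y-\gamma\dot x)}.
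\end{equation}
The second form follows from \eqref{eq:a}, because $x\dot x$ and $m\dot x\ddot x$ are derivatives of periodic functions. The problem is to maximize $J$.

The following routine lemma justifies the expansion.

\begin{lemma}\label{lem}
Every control has exactly one response. Given $M$, for all sufficiently small $\epsilon$ and all controls with $|u|\le M$, the system \eqref{eq:moments} has exactly one periodic solution. It satisfies \eqref{eq:expand}, also after one differentiation, and
\[
\mathrm{power}=\epsilon^2J(u)+O(\epsilon^3).
\]
The remainders are uniform in $t$ and in $|u|\le M$.
\end{lemma}

\begin{proof}
Let $z=(V,\dot V,K)$ if $m>0$, and $z=V$ if $m=0$. Then \eqref{eq:moments} has the form $\dot z=(A_0+\epsilon uA_1)z+(1+\epsilon\theta)b$, with $A_0,A_1,b$ constant. The eigenvalues of $A_0$ are the roots of
\begin{equation}\label{eq:p}
p(s)=(ms+\gamma)(ms^2+2\gamma s+4q_0),
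\end{equation}
so they have negative real parts. Hence, for bounded periodic $h$, the only periodic solution of $\dot z=A_0z+h$ is $Gh(t)=\int_0^\infty e^{A_0s}h(t-s)\,\ud s$, and $G$ is bounded in the supremum norm.

The periodic problem is thus $z=G\bigl(\epsilon uA_1z+(1+\epsilon\theta)b\bigr)$. When $|\epsilon|M\|G\|\|A_1\|\le\frac12$, the Neumann series gives its unique solution,
\[
z=z_0+\epsilon z_1+O(\epsilon^2),\qquad z_0=Gb,\qquad z_1=G(uA_1z_0+\theta b).
\]
Here $z_0$ is the equilibrium, and $z_1$ is the unique periodic solution of the first-order equation, which is \eqref{eq:lin} up to scaling. The differential equation then gives $\dot z=\epsilon\dot z_1+O(\epsilon^2)$. Substitution in \eqref{eq:power} finishes the proof.
\end{proof}

\section{Performance for overdamped dynamics}\label{sec:OD}

\subsection{Analysis for maximal power}

When $m=0$, equation \eqref{eq:b} says that $y=\theta$. The integrand in \eqref{eq:J} is then a parabola in $\dot x$.

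\begin{thm}[{\cite[Theorem 1]{source}}]\label{thm:OD}
Let $m=0$. The maximizers of $J$ are exactly the controls $u^*+\mathrm{const}$, where $u^*(t)=q_1^*\cos(\omega t-\phi^*)$ and
\[
q_1^*=\frac{q_0T_1\sqrt{\gamma^2\omega^2+4q_0^2}}{2\gamma\omega T_0},\qquad
\phi^*=\angle(\gamma\omega-2iq_0).
\]
Under $u^*$,
\[
\mathrm{power}=\epsilon^2\,\frac{k_Bq_0T_1^2}{8\gamma T_0}+O(\epsilon^3).
\]
\end{thm}

\begin{proof}
By \eqref{eq:J},
\[
J(u)=\frac{\gamma k_BT_0}{4q_0}\av{\Bigl(\frac{q_0\theta}{\gamma}\Bigr)^2-\Bigl(\dot x-\frac{q_0\theta}{\gamma}\Bigr)^2}
\le\frac{k_Bq_0T_1^2}{8\gamma T_0}.
\]
Equality holds exactly when $x=\frac{q_0T_1}{\gamma\omega T_0}\sin\omega t+c$ for a constant $c$. By \eqref{eq:a}, this is the response to
\[
u=\frac{q_0T_1}{2\gamma\omega T_0}(\gamma\omega\cos\omega t-2q_0\sin\omega t)-q_0c=u^*-q_0c.
\]
Lemma~\ref{lem} gives the power.
\end{proof}

\subsection{Efficiency at maximal power}

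Let $\epsilon,T_1>0$. Under $u^*$ the heat rate is $\epsilon\frac{k_Bq_0T_1}{2\gamma}\cos\omega t+O(\epsilon^2)$. Hence $\mathcal Q_h=\epsilon\frac{k_Bq_0T_1}{\gamma\omega}+O(\epsilon^2)$ and $\eta=\epsilon\frac{\pi T_1}{4T_0}+O(\epsilon^2)$, as found in \cite{source}.

\section{Performance for underdamped dynamics}\label{sec:UD}

\subsection{Analysis for maximal power}

With inertia, $y$ depends on the control through \eqref{eq:b}, and pointwise maximization is no longer available. The power is nevertheless still a difference of squares. Following \cite{source}, set
\[
\alpha=4q_0\gamma-3\omega^2\gamma m,\qquad
\beta=\omega(2\gamma^2+4q_0m-\omega^2m^2).
\]
Then
\[
2\gamma\beta-\alpha\omega m=\gamma\omega\Delta,\qquad\text{where}\quad
\Delta=4(\gamma^2+q_0m)+m^2\omega^2>0.
\]

\begin{thm}[{\cite[Theorem 2]{source}}]\label{thm:UD}
Let $m>0$. The maximizers of $J$ are exactly the controls $u^*+\mathrm{const}$, where $u^*(t)=q_1^*\cos(\omega t-\phi^*)$ and
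\[
q_1^*=\frac{q_0\gamma T_1\sqrt{\alpha^2+\beta^2}}{T_0(2\gamma\beta-\alpha\omega m)},\qquad
\phi^*=\angle(\beta-i\alpha).
\]
Under $u^*$,
\[
\mathrm{power}=\epsilon^2\,\frac{q_0\omega k_B\gamma^2T_1^2}{2T_0(2\gamma\beta-\alpha\omega m)}+O(\epsilon^3).
\]
\end{thm}

\begin{proof}
Define
\begin{equation}\label{eq:star}
f=\frac{2q_0T_1}{\Delta\omega T_0}\sin\omega t,\qquad
x^*=2\gamma f-m\dot f,\qquad
y^*=m\dot f+\frac{\gamma}{q_0}\dot x^*.
\end{equation}
For this pair, the right sides of \eqref{eq:a} and \eqref{eq:b} are, respectively,
\begin{align*}
m^2\dddot f-3\gamma m\ddot f+(2\gamma^2+4q_0m)\dot f-4q_0\gamma f
&=\frac{\beta}{\omega}\dot f-\alpha f=2u^*,\\
\frac{\gamma}{q_0}\Bigl(4(\gamma^2+q_0m)\dot f-m^2\dddot f\Bigr)
&=\frac{\gamma\Delta}{q_0}\dot f=2\gamma\theta.
\end{align*}
So $(x^*,y^*)$ is the response to $u^*$.

Let $(x,y)$ be the response to any control $u$, and put $g=(x+y-x^*-y^*)/(2\gamma)$. Subtracting the two copies of \eqref{eq:b} gives $y=y^*-m\dot g$, and therefore $x=x^*+2\gamma g+m\dot g$. In particular, $\dot g$ is Lipschitz because $y$ is. The two factors in \eqref{eq:J} become
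\begin{align*}
\dot x&=2\gamma\,(\dot f+\dot g)-m\,(\ddot f-\ddot g),\\
2q_0y-\gamma\dot x&=2(\gamma^2+q_0m)\,(\dot f-\dot g)-\gamma m\,(\ddot f+\ddot g).
\end{align*}
Multiply them and average. The products $(\dot f+\dot g)(\ddot f+\ddot g)$ and $(\dot f-\dot g)(\ddot f-\ddot g)$ are derivatives of periodic functions, so they drop out. The other two products are differences of squares. Thus
\begin{equation}\label{eq:main}
J(u)=N(f)-N(g),\qquad
N(h):=\frac{\gamma k_BT_0}{4q_0}\av{4(\gamma^2+q_0m)\,\dot h^2+m^2\ddot h^2}.
\end{equation}
It follows that
\[
J(u)\le N(f)=\frac{\gamma k_BT_0}{4q_0}\,\Delta\av{\dot f^2}=\frac{\gamma k_Bq_0T_1^2}{2T_0\Delta}.
\]
Equality holds exactly when $g$ is constant, that is, when $(x,y)=(x^*+c,y^*)$ for a constant $c$. By \eqref{eq:lin}, this is the response to $u^*-q_0c$. Since $N(f)$ is the stated coefficient of $\epsilon^2$, Lemma~\ref{lem} gives the power.
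\end{proof}

With $m=0$, and the terms carrying a factor $m$ omitted, this is the proof of Theorem~\ref{thm:OD}.

\begin{remark}[Origin of the substitution]
Let $D=\ud/\ud t$, and let $p$ be the polynomial \eqref{eq:p}. At constant temperature, the periodic solutions of \eqref{eq:lin} have the form
\[
x=(2\gamma+mD)g,\qquad 2u=-p(D)g.
\]
The optimal pair is
\[
x^*=(2\gamma-mD)f,\qquad 2u^*=-p(-D)f.
\]
To first order, the optimal stiffness and position variance therefore trace a constant-temperature cycle backward in time. This is the adjoint matching of \cite{desoer,wyatt}, and $N(f)$ and $N(g)$ play the roles of incident and reflected power \cite{kurokawa}. It also explains the constants in the theorem, since $p(i\omega)=\alpha+i\beta$.
\end{remark}

\begin{remark}[The untruncated problem]
Fix $M\ge q_1^*$. The remainder in Lemma~\ref{lem} is uniform, so in both models the supremum of the exact power over $|u|\le M$ equals $\epsilon^2J(u^*)+O(\epsilon^3)$. Some restriction on the control is needed, because unrestricted protocols draw unbounded power in the overdamped model \cite{overdamped}.
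\end{remark}

\subsection{Efficiency at maximal power}

Let $\epsilon,T_1>0$. Under $u^*$ the heat rate is $\frac{\epsilon}{2}k_BT_0(\dot x^*+\dot y^*)+O(\epsilon^2)$. By \eqref{eq:star},
\[
x^*+y^*=\frac{\gamma}{q_0}\Bigl((2q_0+m\omega^2)f+2\gamma\dot f\Bigr).
\]
This is a sinusoid of amplitude $2\gamma T_1R/(\Delta\omega T_0)$, where $R=\sqrt{(2q_0+m\omega^2)^2+4\gamma^2\omega^2}$. Consequently,
\[
\mathcal Q_h=\epsilon\,\frac{2\gamma k_BT_1R}{\Delta\omega}+O(\epsilon^2),\qquad
\eta=\epsilon\,\frac{\pi q_0T_1}{2RT_0}+O(\epsilon^2).
\]

\begin{remark}
As $m\to0$, the coefficient of $\epsilon$ in $\eta$ tends to the overdamped one multiplied by $q_0/\sqrt{q_0^2+\gamma^2\omega^2}$. This corrects the last remark of \cite[Sec.~IV]{source}, which asserts that the two agree. The kinetic energy still exchanges heat at the rate $\frac12k_B\dot T$ in the limit, an effect known as heat leakage \cite{arold}. The two theorems are unaffected.
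\end{remark}

\section{Validation on an example}\label{sec:ex}

As an independent check, take $m=\gamma=q_0=\omega=k_B=T_0=1$. Then $\alpha=1$, $\beta=5$ and $\Delta=9$. Theorem~\ref{thm:UD} gives $u^*=\frac{T_1}{9}(5\cos t-\sin t)$ and $J(u^*)=T_1^2/18$.

Now solve \eqref{eq:lin} directly for $u=T_1(a\cos t+b\sin t)$, whose complex amplitude is $\hat u=T_1(a-ib)$. Eliminating $y$ gives $(1+5i)\hat x=4T_1-(4+2i)\hat u$. Hence
\[
J(u)=\tfrac14\operatorname{Re}\bigl(i\hat x\,\overline{\hat u}\bigr)
=\frac{T_1^2}{52}\bigl(10a-2b-9a^2-9b^2\bigr).
\]
The maximum is $T_1^2/18$, attained at $(a,b)=(5/9,-1/9)$, in agreement with the theorem.

\section{Concluding remarks}\label{sec:CR}

Identity \eqref{eq:main} contains both theorems of \cite{source} and gives the exact loss in $J$ for every other control. The sinusoidal shape of the temperature served only to make $f$ explicit. For any bounded periodic $\theta$ with zero mean, the same identity holds when $f$ is a periodic solution of $4(\gamma^2+q_0m)\dot f-m^2\dddot f=2q_0\theta$, and the optimal control is then $-\frac12p(-D)f$. This is a time-domain counterpart of the mode-by-mode optimization in \cite{bbs}. All the results here concern small amplitudes. We do not know whether a comparable identity holds for finite temperature variations at intermediate friction.

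\end{document}
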